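# Self-scaled Smooth Projection for High-dimensional Graph Estimation: Max-norm Semidefinite Programming in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, called self-scaled smooth projection, that projects a $d\times d$ matrix onto the positive semidefinite cone in the elementwise maximum norm. It reaches accuracy $\epsilon$ in $\widetilde O(1/\epsilon)$ iterations, with only logarithmic dependence on $d$. For $n\le d$ observations, it reaches statistical accuracy in $\widetilde O(nd^2)$ operations, which is what the pairwise correlations themselves cost. The smoothing method of Zhao, Roeder and Liu (2012) guarantees $O(d^4)$.

These bounds follow from a general theorem. Any feasible system of $\ell_1$-normalized linear inequalities over correlation matrices, of input size $N$, can be solved to accuracy $\epsilon$ in $\widetilde O(1/\epsilon)$ iterations and $\widetilde O(N\epsilon^{-5/2})$ operations. This extends Sherman's dimension-free iteration bound from linear programs over the cube to semidefinite programs with unit diagonal.

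## 1 Introduction

We study the step that makes rank-based graph estimation convex. A matrix $\widehat S$ of pairwise correlation estimates can be accurate in every entry and still be indefinite. Neighborhood pursuit applied to such a matrix need not be a convex program. Zhao, Roeder and Liu (2012) resolve this by solving

$$\mathrm{OPT}=\min_{S\succeq0}\|\widehat S-S\|_{\max},\tag{1.1}$$

which at most doubles the entrywise error. The same projection has since been used for binary and mixed data (Fan et al., 2017) and for noisy or missing covariates (Datta and Zou, 2017). Normal scores avoid it for fully observed continuous nonparanormal data (Zhao, 2026), but that result does not cover these other settings.

Zhao, Roeder and Liu aim to obtain convexity without giving up statistical or computational efficiency. They smooth the norm with a parameter $\mu$ and apply an accelerated gradient method. This takes $O(\|S^{(0)}-\widetilde S\|_F/\sqrt{\mu\epsilon})$ eigendecompositions, where $S^{(0)}$ is the starting point and $\widetilde S$ is the smoothed optimum. When $\mu$ and $\epsilon$ have the order of the statistical error, the bound is $O(d)$ eigendecompositions, or $O(d^4)$ operations. Computing $\widehat S$ costs only $\widetilde O(nd^2)$.

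The dependence on $d$ has a geometric cause. The first row of a correlation matrix ranges over a cube. On a cube, every function that is 1-strongly convex in $\ell_\infty$ has range $\Omega(d)$ (see Sidford and Tian, 2018). Sherman (2017) overcame this barrier for linear programs by letting the primal regularizer depend on the dual weights. Jambulapati and Tian (2023) allow a matrix dual variable, but keep the cube as the primal domain. Both methods use the fact that the cube is a product set. The set of correlation matrices is not, and projecting onto it is itself a semidefinite program.

In this paper, we overcome the barrier for correlation matrices. We maintain a matrix inequality $M\succeq D/2$, in which $M$ accumulates the dual iterates and the diagonal matrix $D$ records exponentiated constraint violations. The potential $\mathrm{tr}(DM^{-1})^q$ enforces the inequality and turns out to be jointly convex. Its gradient supplies both the primal and the dual iterate, so no inner projection is needed. To our knowledge, this is the first $\widetilde O(1/\epsilon)$ iteration bound for (1.1), and the first running time that matches the cost of forming $\widehat S$.

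Several ingredients come from earlier work. Coupling the primal metric to the dual weights is Sherman's idea. Trace-power potentials appear in spectral sparsification (Batson et al., 2012; Allen-Zhu et al., 2015). Our iteration is an extragradient step (Nemirovski, 2004), sketched as in Baes et al. (2013). Charging long Gram vectors to a diagonal penalty follows Arora and Kale (2007) and Lee and Padmanabhan (2020).

Section 2 recalls the statistical setting. Section 3 gives the algorithm and its complexity. Section 4 derives the statistical consequences, and Section 5 makes comparisons. All proofs are in the appendix.

## 2 Background

We begin with notation. For a matrix $A$, let $\|A\|_{\max}=\max_{j,k}|A_{jk}|$ and $\|A\|_{\rm sum}=\sum_{j,k}|A_{jk}|$. We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute row sum. Let $\langle A,B\rangle=\mathrm{tr}(A^TB)$, and let $\mathcal E$ be the set of $d\times d$ correlation matrices. The entries of a diagonal matrix $D$ are $D_j$.

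The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of the logarithms of the input size, $1/\epsilon$ and the inverse failure probability. We count real arithmetic operations, including exponentials, square roots and random draws.

**Definition 2.1** (Liu et al., 2009). *A random vector $X$ is nonparanormal with latent correlation matrix $\Sigma^*\in\mathcal E$ if $(f_1(X_1),\dots,f_d(X_d))^T\sim N(0,\Sigma^*)$ for some increasing functions $f_j$.*

For nonsingular $\Sigma^*$, the graph of $X$ is the off-diagonal support of $(\Sigma^*)^{-1}$. The SKEPTIC estimator has entries $\widehat S_{jk}=\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is Kendall's tau from $n$ observations. Sorting computes it in $O(d^2n\log n)$ operations.

**Lemma 2.2** (Liu et al., 2012). *For all sufficiently large $n$,*

$$\mathbb P\big(\|\widehat S-\Sigma^*\|_{\max}\le8\pi\varphi\big)\ge1-d^2e^{-n\varphi^2}.$$

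Given a replacement $\widetilde S\succeq0$ for $\widehat S$, neighborhood pursuit estimates the neighbors of node $j$ by the support of

$$\operatorname*{argmin}_\beta\ \beta^T\widetilde S_{\setminus j,\setminus j}\beta-2\widetilde S_{\setminus j,j}^T\beta+\lambda\|\beta\|_1.\tag{2.1}$$

## 3 Self-scaled Smooth Projection

We solve a more general problem than (1.1). Let $A_1,\dots,A_m$ be symmetric with $\|A_i\|_{\rm sum}\le1$, and let $b_i\in[-1,1]$. Consider the system

$$R\in\mathcal E,\qquad\langle A_i,R\rangle\le b_i\quad(i=1,\dots,m).\tag{3.1}$$

For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is an $R\in\mathcal E$ with $\langle A_i,R\rangle\le b_i+\epsilon$ for every $i$.

We include the redundant inequalities $\pm R_{jj}\le\pm1$ in the list, so that $m\ge2d$. The input size $N$ is $m$ plus the total number of nonzero entries of the $A_i$. Choose probability vectors $w_i$ with $w_{ij}\ge\sum_k|(A_i)_{jk}|$, placing any unused mass on the first coordinate.

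### 3.1 Smoothed Generalized Eigenvalue

Let $q=O(\log m)$ be the least positive even integer with $2^q\ge100qm$. Fix a diagonal matrix $H\succeq I$. A *state* is a pair $z=(M,y)$ with $M\succ0$ and $y\in\mathbb R^m$. It determines

$$D=H+\sum_ie^{y_i}\mathrm{diag}(w_i),\qquad Y=D^{1/2}M^{-1}D^{1/2},\qquad F(z)=\frac1q\mathrm{tr}\,Y^q.$$

Thus $F$ is a smooth surrogate for $\|Y\|_2$, the least $\lambda$ with $D\preceq\lambda M$. Define

$$U=D^{-1/2}Y^{(q+1)/2},\qquad V=D^{-1/2}Y^{q/2},$$

with rows $U_j,V_j$, and set

$$S=UU^T=M^{-1}(DM^{-1})^q,\qquad g_j=\|V_j\|_2^2=\big[M^{-1}(DM^{-1})^{q-1}\big]_{jj}.$$

Differentiation gives

$$\nabla_MF=-S,\qquad\frac{\partial F}{\partial y_i}=p_i:=e^{y_i}\sum_jw_{ij}g_j.\tag{3.2}$$

We measure a direction $h=(B,x)$, with $B$ symmetric, in two ways:

$$|h|_z=\max\big\{\|D^{-1/2}BD^{-1/2}\|_2,\ \|x\|_\infty\big\},\qquad\|h\|_z^2=\|M^{-1/2}BU\|_F^2+\sum_ip_ix_i^2.$$

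**Lemma 3.1.** *Let dots denote derivatives at $z$ in the direction $h$. Then*

$$\tfrac13\|h\|_z^2\le\ddot F\le3q\|h\|_z^2.$$

*If $\|Y\|_2\le4$, then also $\|D^{1/2}\dot U\|_F+\|D^{1/2}\dot V\|_F\le Cq\|h\|_z$.*

So $F$ is jointly convex, and its curvature controls the weighted movement of the Gram vectors. Neither bound involves $d$ or the condition number of $M$.

### 3.2 Fast Predictor–Corrector Algorithm

The entries of $S$ can be very large, so we truncate them. Call $J\subseteq\{1,\dots,d\}$ *$\theta$-admissible* at $z$ if $g_j\ge\theta$ on $J$ and $g_j\le2\theta$ off $J$. The set $\{j:g_j\ge\theta\}$ always qualifies.

Let $S^J$ and $g^J$ be obtained by zeroing all rows, columns and coordinates indexed by $J$. Let $D_J$ keep only the entries of $D$ indexed by $J$. With $p_i^J=e^{y_i}\sum_jw_{ij}g_j^J$, our search direction is

$$v(z,J)=\Big(\sum_ip_i^JA_i+132D_J,\ \ \big(\langle A_i,S^J\rangle-b_i\big)_{i\le m}\Big).\tag{3.3}$$

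Set $\eta=c_1q^{-3/2}$ for a small absolute constant $c_1$, and $T=\lceil2\log(200m)/(\eta\epsilon)\rceil$. Start from $y=0$, $H=I$ and $M=D$. Repeat the following steps $T$ times, where primes denote quantities evaluated at $z'$.

1. **Predict.** Take $J$ to be 9-admissible at $z$, and put $z'=z+\eta v(z,J)$.
2. **Correct.** Take $J'$ to be 2-admissible at $z'$, and put $z^+=z+\eta v(z',J')$. Record $(S')^{J'}$.
3. **Update.** Add $D(z)/(qT)$ to $H$, and replace $z$ by $z^+$.

The output is the average $\overline S$ of the recorded matrices, rescaled to unit diagonal.

For the analysis, fix a solution $R^*$ of (3.1), and put

$$\Psi(z)=F(z)+\langle M,R^*\rangle.$$

The next lemma shows that the diagonal term in (3.3) more than pays for the truncation.

**Lemma 3.2.** *If $\|Y\|_2\le4$ and $J$ is 2-admissible at $z$, then*

$$\langle\nabla\Psi(z),v(z,J)\rangle\le-\sum_{j\in J}D_jg_j.$$

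This surplus and the curvature together absorb the whole discretization error. We state the result with perturbations, for later use.

**Lemma 3.3.** *Suppose $\|Y(z)\|_2\le2$. With $J,J'$ admissible as in steps 1 and 2, let*

$$z'=z+\eta v(z,J)+\xi,\qquad z^+=z+\eta v(z',J')+\xi',$$

*where $|\xi|_z,|\xi'|_z\le\sigma\le\eta$. Then $z'$ and $z^+$ are states, and, with $H$ fixed,*

$$\Psi(z^+)\le(1+Cq^2\sigma^2)\Psi(z)+\langle\nabla\Psi(z'),\xi'\rangle.$$

**Theorem 3.4** (Iteration Complexity). *If (3.1) is feasible, the algorithm returns an $\epsilon$-solution after*

$$T=O\big(\epsilon^{-1}\log^{5/2}m\big)$$

*iterations. Each uses two matrix inversions, $O(\log q)$ matrix products and $O(N+d^2)$ further operations.*

### 3.3 Randomized Implementation

The matrix $S$ need not be formed. It suffices to draw $\widetilde O(1/\epsilon)$ Gaussian vectors per iteration, with covariances $UU^T$ and $VV^T$. Step 3 keeps the condition number of $Y$ at $\widetilde O(1/\epsilon)$, which makes each draw cheap. Appendix A.6 specifies the procedure.

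**Theorem 3.5** (Running Time). *If (3.1) is feasible, then with probability at least $1-\delta$ the randomized algorithm returns an $\epsilon$-solution in*

$$\widetilde O\big(\min\{N\epsilon^{-5/2},\ N\epsilon^{-2}+d\epsilon^{-4}\}\big)$$

*operations, without fast matrix multiplication. The solution is given as $Z^TZ$, where $Z$ has $\widetilde O(\epsilon^{-2})$ rows.*

**Corollary 3.6** (Max-norm Projection). *Let $\widehat S$ be any symmetric matrix with $\|\widehat S\|_{\max}\le1$. A matrix $\widetilde S\succeq0$ with $\|\widetilde S-\widehat S\|_{\max}\le\mathrm{OPT}+\epsilon$ can be computed:*

1. *deterministically, with $\widetilde O(1/\epsilon)$ matrix inversions and products;*
2. *with probability $1-\delta$, in $\widetilde O(d^2\epsilon^{-2}+d\epsilon^{-4})$ operations;*
3. *with probability $1-\delta$, in $\widetilde O(d^2\epsilon^{-1.88})$ operations using fast matrix multiplication.*

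## 4 Statistical Properties

We now stop the optimization at the statistical scale. The first theorem recovers the concentration bound of Zhao, Roeder and Liu at the new computational cost.

**Theorem 4.1.** *Apply Corollary 3.6 to the SKEPTIC estimator with $\epsilon=n^{-1/2}$. For all sufficiently large $n$ and all $\varphi\ge n^{-1/2}$,*

$$\mathbb P\big(\|\widetilde S-\Sigma^*\|_{\max}\le18\pi\varphi\big)\ge1-d^2e^{-n\varphi^2}-\delta.\tag{4.1}$$

*If $d\ge n$, the projection takes $\widetilde O(nd^2)$ operations. With fast matrix multiplication it takes $\widetilde O(n^{0.94}d^2)$ operations for every $d$.*

Let $I_j$ be the set of neighbors of $j$, and $I_j^c$ the remaining nodes other than $j$. Write $\beta^{*j}=(\Sigma^*_{\setminus j,\setminus j})^{-1}\Sigma^*_{\setminus j,j}$.

**Assumption 1** (Irrepresentable Condition). *For some $\alpha\in(0,1)$ and $\psi<\infty$, every $j$ satisfies*

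$$\|\Sigma^*_{I_j^cI_j}(\Sigma^*_{I_jI_j})^{-1}\|_\infty\le\alpha,\qquad\|(\Sigma^*_{I_jI_j})^{-1}\|_\infty\le\psi.$$

**Theorem 4.2** (Graph Recovery). *Let $s=\max_j|I_j|$ and $L=1+\max_j\|\beta^{*j}\|_1$. Let $\tau$ be the smallest nonzero $|\beta_k^{*j}|$. Suppose that Assumption 1 holds and*

$$\psi\lambda<\tau,\qquad18\pi\varphi(L+s\psi\lambda)\le(1-\alpha)\lambda/8.$$

*Then on the event in (4.1), each program (2.1) has a unique solution, whose support is $I_j$.*

The proof is the standard witness argument of Wainwright (2009). We include it to confirm that the faster projection retains graph recovery.

## 5 Computational Comparisons

### 5.1 Self-scaled Projection vs. Euclidean Smoothing

The algorithm of Zhao, Roeder and Liu updates

$$W^{(t)}=\Pi_+\big(W^{(t-1)}-\tfrac12\mu(1+t)G^{(t)}\big),\qquad W^{(0)}=S^{(0)}.$$

Here $\Pi_+$ removes negative eigenvalues, and $G^{(t)}$ is the gradient of the smoothed norm at a convex combination of earlier iterates. The output $S^{(t)}$ is a convex combination of $W^{(1)},\dots,W^{(t)}$. The next proposition shows that this algorithm can actually need polynomially many iterations in $d$.

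**Proposition 5.1.** *Let $\varphi\in(0,1)$, and let $d-1\ge\varphi^{-2}$ be a prime congruent to 1 modulo 4. There is an input with unit diagonal and $\mathrm{OPT}\le\varphi$ for which, starting from $S^{(0)}=\Pi_+(\widehat S)$,*

$$\|S^{(t)}-\widehat S\|_{\max}\ge\tfrac12\big(\varphi\sqrt{d-1}-1\big)-\mu t^2/d.$$

Their statistical theorem takes $\mu\le4\pi\varphi$. When $\varphi\sqrt d$ is large, reaching error $O(\varphi)$ on this input therefore takes $\Omega(d^{3/4})$ iterations.

### 5.2 Self-scaled Projection vs. Other Semidefinite Solvers

First-order methods normalized by the trace (Nemirovski, 2004; Baes et al., 2013) give $\widetilde O(d/\epsilon)$ iterations here, because a correlation matrix has trace $d$. The best nearly linear bound that we know how to assemble from published work is $\widetilde O(N\epsilon^{-5.5})$. It runs $\widetilde O(\epsilon^{-2})$ rounds of multiplicative weights, each calling the $\widetilde O(N\epsilon^{-3.5})$ solver of Lee and Padmanabhan (2020) for a single linear objective over $\mathcal E$.

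For (1.1) at statistical accuracy, with $d\ge n$, the guarantees are as follows, up to logarithms.

| Method | Operations |
|---|---|
| Interior point (Huang et al., 2022) | about $d^{4.75}$ |
| Euclidean smoothing (Zhao, Roeder and Liu, 2012) | $d^4$ |
| Multiplicative weights with Lee and Padmanabhan (2020) | $n^{2.75}d^2$ |
| Theorem 4.1 | $nd^2$ |

Theorem 3.5 also applies outside graph estimation. Problem (3.1) contains correlation matrix completion with a separate tolerance for each observed entry. It also contains the vector coloring program of Karger et al. (1998), which is thus solved to additive accuracy $\epsilon$ in $\widetilde O((d+|E|)\epsilon^{-5/2})$ operations on a graph with edge set $E$.

## 6 Conclusion

In the regime $d\ge n$, restoring convexity costs no more than computing the rank correlations pair by pair, up to logarithms, and it preserves the entrywise rate. The same method gives dimension-free acceleration for every system of the form (3.1). We do not prove that the exponents of $1/\epsilon$ are optimal. The constants have not been tuned, and we report no experiments.

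## Appendix: Proofs

We use three elementary facts. First, if $B$ is symmetric, then

$$\|D^{-1/2}BD^{-1/2}\|_2\le\max_jD_j^{-1}\sum_k|B_{jk}|,\tag{A.1}$$

because the matrix on the left is similar to $D^{-1}B$. Second, $\sum_ip_i\le\sum_jD_jg_j=\mathrm{tr}\,Y^q$. Third, if $\|Y\|_2\le4$, then

$$S_{jj}\le4g_j,\qquad\|h\|_z^2\le C|h|_z^2\,\mathrm{tr}\,Y^q.\tag{A.2}$$

### A.1 Proof of Lemma 3.1

Put

$$E=D^{-1}\dot D,\qquad E_2=D^{-1}\ddot D,\qquad P=Y^{1/2}D^{-1/2}BD^{-1/2}Y^{1/2}.$$

We have $\dot D_j=\sum_ie^{y_i}w_{ij}x_i$ and $\ddot D_j=\sum_ie^{y_i}w_{ij}x_i^2$. Cauchy–Schwarz therefore gives $E^2\preceq E_2$. The two terms of $\|h\|_z^2$ are $\nu_1^2=\mathrm{tr}(Y^qP^2)$ and $\nu_2^2=\mathrm{tr}(Y^qE_2)$.

Write all matrices in an eigenbasis of $Y$, with eigenvalues $\lambda_a$, and let $s_{ab}=(\lambda_a^q+\lambda_b^q)/2$. Then

$$\sum_{a,b}s_{ab}P_{ab}^2=\nu_1^2,\qquad\sum_{a,b}s_{ab}E_{ab}^2\le\nu_2^2.\tag{A.3}$$

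Apply the congruence by the fixed matrix $D^{-1/2}Y^{1/2}$ to both $M$ and $D$. This leaves $F=q^{-1}\mathrm{tr}(DM^{-1})^q$ unchanged. It turns $M,\dot M,D,\dot D,\ddot D$ into

$$I,\quad P,\quad Y,\quad Q:=Y^{1/2}EY^{1/2},\quad Y^{1/2}E_2Y^{1/2}.$$

In these coordinates, $X=DM^{-1}$ satisfies $\dot X=Q-YP$ and $\ddot X=Y^{1/2}E_2Y^{1/2}-2QP+2YP^2$. With $\chi_r=\sum_{k=0}^r\lambda_a^k\lambda_b^{r-k}$, symmetrizing in $a,b$ gives

$$\begin{aligned}\ddot F&=\mathrm{tr}(Y^{q-1}\ddot X)+\sum_{a,b}\chi_{q-2}\dot X_{ab}\dot X_{ba}\\&=\nu_2^2+\sum_{a,b}\big(\chi_{q-2}Q_{ab}^2-2\chi_{q-1}Q_{ab}P_{ab}+\chi_qP_{ab}^2\big).\end{aligned}$$

Set $t_{ab}=\chi_q-s_{ab}=\frac12(\lambda_a+\lambda_b)\chi_{q-1}$ and $r_{ab}=\sqrt{\lambda_a\lambda_b}\,\chi_{q-1}$. These satisfy

$$s_{ab}\le t_{ab}\le qs_{ab},\qquad0\le r_{ab}\le t_{ab},\qquad\lambda_a\lambda_b\chi_{q-2}=t_{ab}-s_{ab}.$$

Dropping the subscripts, we obtain

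$$\ddot F=\nu_2^2+\sum\big[(t-s)E^2-2rEP+(t+s)P^2\big].$$

By (A.3), this is at most $(2q+1)(\nu_1^2+\nu_2^2)$. For the lower bound, use $tE^2-2rEP+tP^2\ge s(|E|-|P|)^2$. Then

$$\ddot F\ge\nu_2^2+\sum s\,(2P^2-2|E||P|)\ge\nu_2^2+2\nu_1^2-2\nu_1\nu_2\ge\tfrac13(\nu_1^2+\nu_2^2).$$

For the last assertion, take $r\in\{q/2,(q+1)/2\}$. We have

$$D^{1/2}(D^{-1/2}Y^r)^{\cdot}=-\tfrac12EY^r+(Y^r)^{\cdot},\qquad\dot Y=\tfrac12(EY+YE)-Y^{1/2}PY^{1/2}.$$

The $(a,b)$ entry of $(Y^r)^{\cdot}$ is $\dot Y_{ab}$ times the divided difference of $\lambda^r$ at $\lambda_a,\lambda_b$. Hence the $(a,b)$ entry of the first matrix is bounded by

$$(r+1)\max(\lambda_a,\lambda_b)^r(|E_{ab}|+|P_{ab}|).$$

Since $\max(\lambda_a,\lambda_b)^{2r}\le8s_{ab}$, the assertion follows from (A.3). ∎

### A.2 Short Steps

Write $\mathcal B(z_2,z_1)=F(z_2)-F(z_1)-\langle\nabla F(z_1),z_2-z_1\rangle$.

**Lemma A.1.** *Suppose $\|Y(z)\|_2\le2$, and let $\mathcal N=\{z+h:|h|_z\le1/(10q)\}$. On $\mathcal N$, the quantities $M$, $D$, $e^{y_i}$ and $\mathrm{tr}\,Y^q$ stay within a factor 2 of their values at $z$, and $\|Y\|_2\le4$. For $z_1,z_2\in\mathcal N$ and $h=z_2-z_1$,*

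$$c\|h\|_{z_1}^2\le\mathcal B(z_2,z_1)\le Cq\|h\|_{z_1}^2,$$

$$\|D^{1/2}(U(z_2)-U(z_1))\|_F+\|D^{1/2}(V(z_2)-V(z_1))\|_F\le Cq\|h\|_{z_1}.$$

*Proof.* On $\mathcal N$, the matrix $D$ and each $e^{y_i}$ change by a factor at most $e^{1/(10q)}$. Since $D\preceq2M$ at $z$, the matrix $M$ stays between $1-1/(5q)$ and $1+1/(5q)$ times its value there. By Courant–Fischer, each eigenvalue of $Y$ changes by a factor at most $e^{1/(2q)}$. This proves the first assertion.

Now write $h=(B,x)$, and evaluate $M,D,y$ at $z$. Let $\Xi$ be diagonal with $\Xi_j^2=\sum_ie^{y_i}w_{ij}x_i^2$. For $0\le t\le1$, define

$$\nu(t)^2=\|M^{-1/2}BU(z_1+th)\|_F^2+\|\Xi V(z_1+th)\|_F^2.$$

Then $\nu(t)$ is within a constant factor of $\|h\|_{z_1+th}$. Moreover,

$$\|M^{-1/2}BD^{-1/2}\|_2\le\sqrt2\,|h|_z,\qquad\|\Xi D^{-1/2}\|_2\le|h|_z.$$

So Lemma 3.1 gives $|\nu'(t)|\le Cq|h|_z\nu(t)\le C\nu(t)$ almost everywhere. By Grönwall's inequality, $\|h\|_{z_1+th}$ is within a constant factor of $\|h\|_{z_1}$ along the whole segment. Integrating the bounds of Lemma 3.1 finishes the proof. ∎

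### A.3 Proof of Lemma 3.2

Let $\Gamma=\sum_{j\in J}D_jg_j$. Use (3.2), together with $\langle A_i,R^*\rangle\le b_i$ and $R^*_{jj}=1$. This gives

$$\langle\nabla\Psi,v\rangle\le\sum_ip_i^J\langle A_i,S^J-S\rangle+\sum_i(p_i-p_i^J)\big(\langle A_i,S^J\rangle-b_i\big)-132\sum_{j\in J}D_j(S_{jj}-1).$$

*First sum.* We have $|S_{jk}|\le4\sqrt{g_jg_k}$, and $g_k\le2g_j$ when $j\in J$ and $k\notin J$. Hence

$$|S_{jk}-S^J_{jk}|\le6\big(g_j1_{\{j\in J\}}+g_k1_{\{k\in J\}}\big).$$

It follows that $|\langle A_i,S^J-S\rangle|\le12\sum_{j\in J}w_{ij}g_j$. Since $p_i^J\le4e^{y_i}$, the first sum is at most $48\Gamma$.

*Second sum.* We have $\|S^J\|_{\max}\le16$, $p_i\ge p_i^J$ and $\sum_i(p_i-p_i^J)\le\Gamma$. The second sum is therefore at most $17\Gamma$.

*Third sum.* For $j\in J$ we have $(Y^q)_{jj}=D_jg_j\ge1$. Jensen's inequality gives

$$(Y^{q+1})_{jj}\ge\big((Y^q)_{jj}\big)^{1+1/q}\ge(Y^q)_{jj}.$$

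Thus $S_{jj}-1\ge g_j-1\ge g_j/2$. The total is at most $(48+17-66)\Gamma=-\Gamma$. ∎

### A.4 Proof of Lemma 3.3

Write $v=v(z,J)$ and $v'=v(z',J')$. Admissibility and (A.2) bound $g^J$ and $S^J$ entrywise by a constant. So row $j$ of the matrix part of $v$ has absolute sum at most $CD_j$, and (A.1) gives $|v|_z\le C$. For small $c_1$, it follows that $z'\in\mathcal N$. The same argument then gives $|v'|_z\le C$ and $z^+\in\mathcal N$.

Put $\Gamma=\sum_{j\in J'}D'_jg'_j$ and $\Delta=\|z'-z\|_{z'}$. Since $\Psi-F$ is linear,

$$\Psi(z^+)-\Psi(z)=\langle\nabla\Psi(z'),z^+-z\rangle+\mathcal B(z^+,z')-\mathcal B(z,z').$$

Here $z^+-z'=\eta(v'-v)+\xi'-\xi$. By (A.2), $\|\xi'-\xi\|_{z'}^2\le Cq\sigma^2\Psi(z)$. Lemmas 3.2 and A.1 now give

$$\Psi(z^+)-\Psi(z)\le-\eta\Gamma-c\Delta^2+Cq\eta^2\|v'-v\|_{z'}^2+Cq^2\sigma^2\Psi(z)+\langle\nabla\Psi(z'),\xi'\rangle.$$

Since $\eta=c_1q^{-3/2}$ with $c_1$ small, it suffices to prove

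$$\|v'-v\|_{z'}^2\le C(\Gamma+q^2\Delta^2).\tag{A.4}$$

**Step 1: movement of the truncated rows.** Define

$$\rho_j=\|U'_j-U_j\|_2+\|V'_j-V_j\|_2+1_{\{j\in J'\}}.$$

By Lemma A.1, and because $g'_j\ge2$ on $J'$,

$$\sum_jD_j\rho_j^2\le C(\Gamma+q^2\Delta^2).$$

If $j\in J\setminus J'$, the two thresholds give $\|V_j\|_2\ge3$ and $\|V'_j\|_2\le2$. Hence $\rho_j\ge1$ on all of $J\cup J'$. Every row that survives truncation has bounded norm. Therefore, for all $j,k$,

$$|(S')^{J'}_{jk}-S^J_{jk}|\le C(\rho_j+\rho_k),\qquad|(g')^{J'}_j-g_j^J|\le C\rho_j.$$

**Step 2: coefficients of the difference.** Write $v'-v=(B,x)$, where

$$B=\sum_ie^{y_i}a_iA_i+\mathrm{diag}(D_jl_j),\qquad a_i=e^{y'_i-y_i}\sum_jw_{ij}(g')_j^{J'}-\sum_jw_{ij}g_j^J.$$

All of $a_i,l_j,x_i$ are bounded by a constant, and $l_j=0$ off $J\cup J'$. Step 1 and Jensen's inequality give

$$l_j^2\le C\rho_j^2,\qquad a_i^2+x_i^2\le C\sum_jw_{ij}\rho_j^2+C(y'_i-y_i)^2\sum_jw_{ij}g'_j.$$

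Since $\sum_ip'_i(y'_i-y_i)^2\le\Delta^2$, we obtain

$$\sum_ie^{y_i}(a_i^2+x_i^2)+\sum_jD_jl_j^2\le C(\Gamma+q^2\Delta^2).\tag{A.5}$$

**Step 3: the local norm.** For each $k$, Cauchy–Schwarz gives

$$\Big\|\sum_{i,j}e^{y_i}a_i(A_i)_{kj}U'_j\Big\|_2^2\le D_k\sum_{i,j}e^{y_i}a_i^2|(A_i)_{kj}|\,\|U'_j\|_2^2.$$

Divide by $D_k$ and sum over $k$. Using $(M')^{-1}\preceq CD^{-1}$ and $\|U'_j\|_2^2\le4g'_j$, we get

$$\|v'-v\|_{z'}^2\le C\sum_jg'_j\Big[\sum_ie^{y_i}w_{ij}(a_i^2+x_i^2)+D_jl_j^2\Big].$$

The bracket is at most $CD_j$, so the indices in $J'$ contribute at most $C\Gamma$. For the other indices $g'_j\le4$, and (A.5) applies. This proves (A.4). ∎

### A.5 Proof of Theorem 3.4

Let $\Psi_t$ be the potential after $t$ iterations. Initially $Y=I$, so $\Psi_0=d/q+d+m\le2m$.

Both terms of $\Psi$ are nonnegative. Whenever $\Psi\le100m$, the choice of $q$ therefore gives $\|Y\|_2\le2$. In that case,

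$$\sum_ie^{y_i}\le\mathrm{tr}\,D=\langle D,R^*\rangle\le2\langle M,R^*\rangle\le2\Psi\le200m.\tag{A.6}$$

By Lemma 3.3 with $\sigma=0$, steps 1 and 2 do not increase $\Psi$. Step 3 multiplies $D(z^+)$ by at most $1+2/(qT)$, and hence $\Psi$ by at most $e^{2/T}$. By induction, $\Psi_t\le2e^2m<100m$ for all $t\le T$.

At the end, $y_i=\eta T(\langle A_i,\overline S\rangle-b_i)$. So (A.6) gives $\langle A_i,\overline S\rangle\le b_i+\epsilon/2$ for every $i$. In particular $|\overline S_{jj}-1|\le\epsilon/2$. The rescaled matrix $R\in\mathcal E$ satisfies

$$|\overline S_{jk}-R_{jk}|=|R_{jk}|\,\big|(\overline S_{jj}\overline S_{kk})^{1/2}-1\big|\le\epsilon/2,$$

so it is an $\epsilon$-solution. Repeated squaring computes $S$ and $g$ at the stated cost. ∎

### A.6 Proof of Theorem 3.5

**The procedure.** Let $\ell=\lceil CT\log(mT)\rceil$. To evaluate a direction with threshold $\theta$, draw three independent batches of $\ell$ standard Gaussian vectors $\gamma$.

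- From the first batch, let $J$ contain the indices at which the average of $(V\gamma)_j^2$ is at least $1.4\,\theta$.
- From the second, estimate $g_j$ by the average $\check g_j$ of $(V\gamma)_j^2$.
- From the third, estimate $S$ by the average $\check S$ of $(U\gamma)(U\gamma)^T$.

Use $\check g^J$ and $\check S^J$ in (3.3). In step 2, record the truncated estimate of $S'$ in factored form. Each vector $U\gamma$ or $V\gamma$ is computed to Euclidean accuracy $c/T$, as described below.

**Correctness.** By chi-square concentration, $J$ is admissible with probability at least $1-1/(100T)$. Condition on the past and on an admissible $J$.

First suppose that the vectors are exact. The $m+d$ errors $\langle A_i,\check S^J-S^J\rangle$ and $\check g_j^J-g_j^J$ are averages of $\ell$ independent centered variables. These variables have bounded subexponential norms, because the retained coordinates have bounded variance and $\|A_i\|_{\rm sum}\le1$. Let $\Theta$ be the largest absolute error. Bernstein's inequality gives

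$$\mathbb E\,\Theta^2\le1/T,\qquad\mathbb P(\Theta>T^{-1/2})\le1/(100T).$$

By (A.1), the resulting perturbation $\xi_0$ of the step is centered and satisfies $|\xi_0|_z\le2\eta\Theta$.

When $\Theta\le T^{-1/2}$, the retained empirical variances are bounded. Inexact vectors then add a further perturbation of size at most $\eta/T$. Thus Lemma 3.3 applies with $\sigma=3\eta/\sqrt T$.

Equations (3.2) and (A.6), together with Lemma A.1, imply

$$|\langle\nabla\Psi(z'),h\rangle|\le|h|_z\Big(\langle D,R^*+S'\rangle+\sum_ip'_i\Big)\le Cq\Psi(z)|h|_z.$$

Let $\xi'_0$ be the centered perturbation in the corrector, and put $\zeta_t=\langle\nabla\Psi(z'),\xi'_0\rangle/\Psi_t$. For small $c_1$, as long as no event above has failed and $\Psi_t\le100m$,

$$\Psi_{t+1}\le\Psi_t\exp(\zeta_t+3/T).$$

Set $\zeta_t=0$ if one of these conditions has failed before the corrector's last two batches are drawn. Then the $\zeta_t$ are martingale differences with conditional variance at most $Cq^2\eta^2/T\le1/(100T)$. By Kolmogorov's inequality, all their partial sums are at most $1/2$ with probability at least $0.96$.

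Altogether, with probability at least $1/2$, we have $\Psi_t\le2e^{3.5}m<100m$ throughout. The identity $y_i=\eta T(\langle A_i,\overline S\rangle-b_i)$ still holds exactly, so the proof concludes as in A.5. The output is a sum of $T\ell=\widetilde O(\epsilon^{-2})$ outer products. Success can be checked from $y$, so $O(\log(1/\delta))$ repetitions suffice.

**Reduction to linear systems.** Let $D^{(t)}$ be the value of $D$ at the start of iteration $t$. On the successful event, that iteration adds at most $C\eta D^{(t)}_j\le D^{(t)}_j$ to the absolute sum of row $j$ of $M$. It also adds $D_j^{(t)}/(qT)$ to $H_j$. Hence, at every state where we sample,

$$r_j:=\sum_k|M_{jk}|\le\kappa D_j,\qquad\kappa=3qT.$$

The matrix $K=Y^{-1}=D^{-1/2}MD^{-1/2}$ thus has spectrum in $[1/4,\kappa]$ and at most $N$ nonzero entries. We must apply $K^{-q/2}$ or $K^{-(q+1)/2}$ to a vector. For the half power, use

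$$x^{-1/2}=\frac2\pi\int_{\mathbb R}\frac{e^u}{x+e^{2u}}\,du.$$

The integrand is a multiple of $\mathrm{sech}(u-\frac12\log x)$. By Poisson summation, the trapezoidal rule with mesh $a$ has relative error $O(e^{-\pi^2/a})$. The tails decay exponentially, so $\widetilde O(1)$ nodes suffice.

Each vector therefore needs $\widetilde O(1)$ solves with matrices $(K+tI)/(1+t)$, $t\ge0$. These have the same form as $K$ and satisfy the same bounds. Later solves amplify errors by at most $4^q$, which is polynomial in $m$. Since $D\succeq I$, inverse polynomial accuracy in each solve suffices.

**Cost of a solve.** Conjugate gradients take $\widetilde O(N\sqrt\kappa)$ operations. Variance reduction (Johnson and Zhang, 2013; Garber et al., 2016) gives a second bound, which we now verify.

For each row $j$, pick $k$ with probability $|M_{jk}|/r_j$, and set

$$(\check Ku)_j=r_j\,\mathrm{sign}(M_{jk})\,u_k/\sqrt{D_jD_k}.$$

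After $O(N)$ preprocessing, this product costs $\widetilde O(d)$. It has mean $Ku$, and

$$\mathbb E\|\check Ku\|_2^2=\sum_{j,k}\frac{r_j|M_{jk}|u_k^2}{D_jD_k}\le\kappa^2\|u\|_2^2.$$

To solve $Ku=f$ from a starting point $u_0$, compute $Ku_0$ once. Then iterate, with a fresh $\check K$ each time,

$$u\leftarrow u-a\big[\check K(u-u_0)+Ku_0-f\big],\qquad a=1/(64\kappa^2).$$

The error $e=u-K^{-1}f$ satisfies

$$\mathbb E\|e^+\|_2^2\le\big(1-\tfrac a4\big)\|e\|_2^2+a^2\kappa^2\|e-e_0\|_2^2\le\big(1-\tfrac{7a}{32}\big)\|e\|_2^2+\tfrac a{32}\|e_0\|_2^2.$$

So $O(\kappa^2)$ steps halve the mean squared error. Restarting $\widetilde O(1)$ times and applying Markov's inequality makes all solves accurate with probability at least $0.99$. Each solve costs $\widetilde O(N+d\kappa^2)$.

There are $\widetilde O(\epsilon^{-2})$ vectors in total, and evaluating the constraints on one vector costs $O(N)$. Since $\kappa=\widetilde O(1/\epsilon)$, both running times follow. ∎

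### A.7 Proof of Corollary 3.6

Fix $t\in[0,1]$. If some $\widehat S_{jj}+t$ is negative, then $t<\mathrm{OPT}$. Otherwise put $a_j=(\widehat S_{jj}+t)^{1/2}$. Raising diagonal entries preserves positive semidefiniteness. Hence $t\ge\mathrm{OPT}$ exactly when some $R\in\mathcal E$ satisfies

$$\pm\tfrac12a_ja_kR_{jk}\le\tfrac12(t\pm\widehat S_{jk})\qquad(j<k).$$

This has the form (3.1) with $N=O(d^2)$. An $(\epsilon/4)$-solution gives the matrix $(a_ja_kR_{jk})$, whose error is at most $t+\epsilon/2$.

Bisect on $t$, starting from the zero matrix at $t=1$. Declare a run unsuccessful if it breaks down, exceeds its operation budget, or does not return a valid solution. Outside the allowed failure probability, an unsuccessful run implies $t<\mathrm{OPT}$. Stopping at interval length $\epsilon/2$ proves parts 1 and 2.

For part 3, recall that $\ell\times\ell$ matrices can be multiplied in $O(\ell^{2.38})$ operations (Coppersmith and Winograd, 1990). If $\ell\le d$, run conjugate gradients on a whole batch at once. Each block product, and the formation of $\check S$, costs $O(d^2\ell^{0.38})$. There are $\widetilde O(T^{3/2})$ such products, for a total of $\widetilde O(d^2\epsilon^{-1.88})$. If $\ell>d$, part 1 costs $\widetilde O(d^{2.38}/\epsilon)$, which is within the same bound. ∎

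### A.8 Proofs of Theorems 4.1 and 4.2

Since $\Sigma^*\succeq0$, we have $\mathrm{OPT}\le\|\widehat S-\Sigma^*\|_{\max}$. Hence

$$\|\widetilde S-\Sigma^*\|_{\max}\le2\|\widehat S-\Sigma^*\|_{\max}+n^{-1/2}.$$

Lemma 2.2 and Corollary 3.6 now prove Theorem 4.1.

For Theorem 4.2, fix $j$, and write $I=I_j$, $E=\widetilde S-\Sigma^*$ and $e=18\pi\varphi$. The hypotheses give $s\psi e\le1/8$. So $\widetilde S_{II}$ is invertible, and thus positive definite.

Let $\widehat\beta$ minimize (2.1) among vectors supported on $I$. Put $u=\widehat\beta_I-\beta_I^{*j}$ and $r=E_{\setminus j,j}-E_{\setminus j,I}\widehat\beta_I$. Then

$$\widetilde S_{\setminus j,j}-\widetilde S_{\setminus j,I}\widehat\beta_I=r-\Sigma^*_{\setminus j,I}u,\qquad\|r\|_\infty\le e(L+s\|u\|_\infty).$$

Optimality on $I$ gives $u=(\Sigma^*_{II})^{-1}(r_I-\lambda\zeta/2)$ for some $\zeta$ with $\|\zeta\|_\infty\le1$. Thus $\|u\|_\infty\le\frac58\psi\lambda+\frac18\|u\|_\infty$. It follows that $\|u\|_\infty\le\psi\lambda<\tau$ and $\|r\|_\infty\le(1-\alpha)\lambda/8$.

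Off $I$, the entries of $r-\Sigma^*_{\setminus j,I}u$ are bounded by $(1+\alpha)\|r\|_\infty+\alpha\lambda/2<\lambda/2$. By convexity, $\widehat\beta$ solves (2.1). The strict inequality forces every solution to vanish off $I$, so the solution is unique. Its support is $I$ because $\|u\|_\infty<\tau$. ∎

### A.9 Proof of Proposition 5.1

Let $P$ be the Paley conference matrix of order $d$. It is symmetric, has zero diagonal and off-diagonal entries $\pm1$, and satisfies $P^2=(d-1)I$. Take $\widehat S=I+\varphi P$, so that $\mathrm{OPT}\le\varphi$. Every diagonal entry of $\Pi_+(\widehat S)$ equals $(1+\varphi\sqrt{d-1})/2$.

The gradient of the smoothed norm is an entrywise soft threshold with $\|G\|_{\rm sum}\le1$ (Zhao, Roeder and Liu, 2012, Lemma 3.1). Both this map and $\Pi_+$ preserve $\mathrm{span}\{I,P\}$. In that span, $\|G\|_{\rm sum}\le1$ implies $\|G\|_F\le d^{-1/2}$. Since $\Pi_+$ is nonexpansive,

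$$\|S^{(t)}-S^{(0)}\|_F\le\frac{\mu}{\sqrt d}\sum_{k=1}^t\frac{1+k}{2}\le\frac{\mu t^2}{\sqrt d}.$$

All diagonal entries are equal, so each has moved by at most $\mu t^2/d$. ∎
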